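\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ybf}{\boldsymbol{y}}
\newcommand{\zbf}{\boldsymbol{z}}
\newcommand{\vbf}{\boldsymbol{v}}
\newcommand{\pmean}{\tilde{\theta}}

\title{A Short Derivation of the Optimal Conformal\\ Prediction Interval for Small Areas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indirect information about a small area can be built into a conformal prediction region by scoring observations with the posterior predictive density of a working model. Bersson and Hoff showed that, for a normal working model with unknown mean and variance, the region is an interval that contains the posterior mean and has explicit order statistics as endpoints. In this article, we give a half-page proof of their theorem. The product rule turns each comparison of conformity scores into a comparison of two values of one symmetric unimodal density, and the theorem follows by counting endpoints. No $t$ density or marginal likelihood is evaluated, and no quadratic inequality is solved. The proof covers every sample, including those with ties. It also shows that the variance prior need not be conjugate, and that the region is exactly a jackknife+ interval.

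\smallskip\noindent\textit{Keywords}: Conformal prediction; Jackknife+; Order statistic; Posterior predictive density; Working model.
\end{abstract}

\section{Introduction}\label{intro}

When an area contributes only a few observations to a survey, a prediction interval based on those observations alone tends to be wide. A Bayesian interval that draws on other areas can be narrower, but it may undercover if the area is atypical. Conformal prediction \citep{Vovk2005} offers a way to use such information safely, as its coverage depends only on exchangeability within the area. \citet{Hoff2021} identified the posterior predictive density as the Bayes-optimal conformity measure, and \citet{Bersson2022} developed the resulting `frequentist and Bayes' (FAB) procedure for small areas. Their main theorem, Theorem 2 of that article, gives the FAB region in closed form under a normal working model.

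To see why a closed form is not obvious, consider a sample $y_1,\ldots,y_n$ and a candidate prediction $x$. The score of $y_i$ is a $t$ density whose location and scale both move with $x$. It has to be compared with the score of $x$, which is a $t$ density with another location and another scale. \citet{Bersson2022} expand the ratio of these densities and reduce the comparison to a quadratic inequality. They then match this inequality to that of a second conformity measure, solve it, and locate the posterior mean between its roots. The argument takes six lemmas and an auxiliary theorem. For a review of this approach via equivalent conformity measures, see \citet{Deliu2025}.

Several other works bear on the problem. \citet{Hoff2021} writes the predictive density as a ratio of marginal densities whose numerator is symmetric in all $n+1$ values. \citet[Lemma D.1]{Ashouritaklimi2026} show that ranking predictive scores is equivalent to ranking leave-one-out marginal likelihoods, and quote two lemmas of Bersson and Hoff as a criterion for the region to be an interval. For the normal model with \emph{known} variance, \citet[Section 4.1]{Watson2026} report a deleted-sample representation by comparison intervals whose centers do not depend on the candidate, and note that their endpoints have the same form as those of Bersson and Hoff.\footnote{Our account of these two articles rests on the lemma statements of the first and the main text of the second. Numbered results of \citet{Bersson2022} refer to the April 2022 preprint.} For energy scores, \citet{Feng2026} cancels the terms shared by two scores, finds a point common to all comparison sets, and describes the region by order statistics.

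In this article, we prove the unknown-variance theorem without computing any score. Two scores are awkward to compare because they average over two different posterior distributions of the variance. However, their ratio is also a ratio of two values of a \emph{single} density, the predictive density given the $n-1$ observations on which both scores condition. We need to know only that this density falls off symmetrically from its center, so the variance never has to be integrated out explicitly. The ingredients have precedents. The ratio identity is a rearrangement of the marginal likelihood ordering just cited. Conditioning on the shared observations, and counting intervals that have a common point, are both ideas of \citet{Bersson2022}. Our contribution is to combine these with the shape of the predictive density so that the only algebra left is the updating rule for a weighted mean.

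Section \ref{main} sets out the procedure and states the theorem along with the two lemmas that lead to it. Section \ref{compare} relates the interval to other procedures, and Section \ref{disc} offers some closing remarks. The complete proof of the theorem is in Appendix \ref{proofs}, and the corollaries are proved in Appendix \ref{corproofs}.

\section{Bayes-Optimal Conformal Prediction}\label{main}

\subsection{Review of the Conformal Algorithm}

Fix a sample $\ybf=(y_1,\ldots,y_n)\in\reals^n$ with $n\geq1$ and an error rate $\alpha\in(0,1)$, and let $k=\lfloor\alpha(n+1)\rfloor\in\{0,\ldots,n\}$. Write $\ybf_{-i}$ for the $n-1$ observations other than the $i$th. A conformity measure $C(\zbf,x)$ rates the agreement of a value $x$ with a collection of values $\zbf$. Given a candidate $x$ for the next observation, each of the $n+1$ values is scored against the other $n$:
\[
c_i(x)=C\big((\ybf_{-i},x),y_i\big)\quad(i=1,\ldots,n),\qquad c_{n+1}(x)=C(\ybf,x).
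\]
Define the sub-regions of acceptance, and the number of them that cover $x$, by
\[
S_i=\{x\in\reals:c_i(x)\leq c_{n+1}(x)\},\qquad N(x)=\#\{i\leq n:x\in S_i\}.
\]
The candidate is accepted if its conformal $p$-value $(1+N(x))/(n+1)$ exceeds $\alpha$. Since $N(x)$ is an integer, the prediction region is
\begin{equation}\label{region}
A(\ybf)=\{x\in\reals:N(x)\geq k\}.
\end{equation}
If $Y_1,\ldots,Y_{n+1}$ are exchangeable and $C$ ignores the order of $\zbf$, this region covers $Y_{n+1}$ with probability at least $1-\alpha$ \citep{Vovk2005}.

\subsection{Conformity Scores via a Normal Working Model}

For fixed $\mu\in\reals$ and $\tau^2,a,b>0$, the working model is
\begin{align}\label{model}
Y_1,Y_2,\ldots\mid\theta,\sigma^2&\sim\text{i.i.d. Normal}(\theta,\sigma^2),\\
\theta\mid\sigma^2&\sim\text{Normal}(\mu,\tau^2\sigma^2),\nonumber\\
1/\sigma^2&\sim\text{Gamma}(a/2,b/2).\nonumber
\end{align}
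For $\zbf\in\reals^m$, let $p(\zbf)$ be the likelihood of $\zbf$ averaged over the prior, with $p(\zbf)=1$ if $m=0$. This is a symmetric function of $\zbf$, and $0<p(\zbf)\leq E[\sigma^{-m}]<\infty$. The FAB region $A^{fab}(\ybf)$ is the region \eqref{region} for the conformity measure
\[
C_B(\zbf,x)=p(x\mid\zbf)=p(\zbf,x)/p(\zbf),
\]
the posterior predictive density. We use just one textbook property of this density, which concerns its shape around the posterior mean estimator
\begin{equation}\label{mean}
\pmean(\zbf)=\frac{\mu/\tau^2+\sum_{j=1}^m z_j}{1/\tau^2+m}.
\end{equation}

\begin{lemma}\label{shape}
Under Model \ref{model}, for every $m\geq0$ and $\zbf\in\reals^m$, the density $p(x\mid\zbf)$ is a strictly decreasing function of $|x-\pmean(\zbf)|$.
\end{lemma}

\subsection{Form and Computation of the Prediction Region}

Abbreviate $\pmean=\pmean(\ybf)$ and $\pmean_{-i}=\pmean(\ybf_{-i})$. The joint density of $y_i$ and $x$ given $\ybf_{-i}$ can be factored in either order:
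\begin{equation}\label{swap}
\underbrace{p(y_i\mid\ybf_{-i},x)}_{c_i(x)}\;p(x\mid\ybf_{-i})
=\frac{p(\ybf,x)}{p(\ybf_{-i})}
=\underbrace{p(x\mid\ybf)}_{c_{n+1}(x)}\;p(y_i\mid\ybf_{-i}).
\end{equation}
Thus the candidate scores at least as well as $y_i$ exactly when it is at least as plausible as $y_i$ given the remaining observations. Together with Lemma \ref{shape}, this identifies the sub-regions.

\begin{lemma}\label{subregion}
Under Model \ref{model} with conformity measure $C_B$, for $i=1,\ldots,n$,
\[
S_i=\big\{x\in\reals:|x-\pmean_{-i}|\leq|y_i-\pmean_{-i}|\big\}.
\]
\end{lemma}

So $S_i$ runs from $y_i$ to its mirror image in $\pmean_{-i}$. It contains $\pmean$, because observing $y_i$ moves the posterior mean from $\pmean_{-i}$ part of the way towards $y_i$. Counting endpoints on either side of $\pmean$ gives the main result.

\begin{theorem}[\citealp{Bersson2022}, Theorem 2]\label{maintheorem}
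Let $v_{(1)}\leq\cdots\leq v_{(2n)}$ be the ordered entries of $\vbf=(y_1,\ldots,y_n,g(y_1),\ldots,g(y_n))$, where
\begin{equation}\label{gdef}
g(y_i)=\frac{2\big(\mu/\tau^2+\sum_{j=1}^n y_j\big)(1/\tau^2+n+1)^{-1}-y_i}{1-2(1/\tau^2+n+1)^{-1}},
\end{equation}
and let $k=\lfloor\alpha(n+1)\rfloor$. Under Model \ref{model} with conformity measure $C_B$,
\[
A^{fab}(\ybf)=\big[v_{(k)},\,v_{(2n-k+1)}\big]
\]
if $k\geq1$, and $A^{fab}(\ybf)=\reals$ if $k=0$. In both cases the region is an interval containing $\pmean$.
\end{theorem}

The original statement puts the two endpoints in round brackets. Since scores are compared by a weak inequality, the endpoints belong to the region, as they do in the worked example of that article. The case $k=0$ is left implicit there.

The region can therefore be computed in three steps:
\begin{enumerate}
\item find the leave-one-out means $\pmean_{-1},\ldots,\pmean_{-n}$;
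\item reflect each observation to get $g(y_i)=2\pmean_{-i}-y_i$;
\item report the $k$th smallest and $k$th largest of the observations and their reflections.
\end{enumerate}
For example, take $\mu=0$, $\tau^2=1$ and $\ybf=(0,3,6)$. The leave-one-out means are $3$, $2$ and $1$, so the sub-regions are $[0,6]$, $[1,3]$ and $[-4,6]$. Each contains $\pmean=9/4$. The region is $[-4,6]$ for $\alpha=1/4$ and $[0,6]$ for $\alpha=1/2$. The tie at $6$ needs no special treatment.

\section{Comparisons with Other Procedures}\label{compare}

The results of this section are by-products of the proof and are not used in it. First, conjugacy of the variance prior plays no role. The known-variance and unknown-variance models are two cases of one statement, which accounts for the agreement noted by \citet{Watson2026}.

\begin{corollary}\label{anyprior}
Theorem \ref{maintheorem} holds, with the same interval, if the last line of Model \ref{model} is replaced by any prior distribution for $\sigma^2$ on $(0,\infty)$ with $E[\sigma^{-(n+1)}]<\infty$.
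\end{corollary}

Second, one may score all $n+1$ values with the predictive density fitted to the augmented sample $(\ybf,x)$, as in \citet{Fong2021}. Theorem 1 of \citet{Bersson2022} says that this gives the same region. That equivalence carries most of the calculation in the original proof, and it now follows from a difference of squares.

\begin{corollary}\label{ecm}
Under Model \ref{model}, the scores $d_i(x)=p(y_i\mid\ybf,x)$, $i\leq n$, and $d_{n+1}(x)=p(x\mid\ybf,x)$ give the same sub-regions of acceptance as $C_B$, and hence the same prediction region.
\end{corollary}

Third, let $R_i=|y_i-\pmean_{-i}|$. For $k\geq1$, the jackknife+ interval of \citet{Barber2021} for the predictor \eqref{mean} runs from the $\lfloor\alpha(n+1)\rfloor$th smallest of the values $\pmean_{-i}-R_i$ to the $\lceil(1-\alpha)(n+1)\rceil$th smallest of the values $\pmean_{-i}+R_i$. For $k=0$ it is $\reals$.

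\begin{corollary}\label{jack}
The FAB region equals the jackknife+ interval for the predictor \eqref{mean}.
\end{corollary}

For this predictor, then, the jackknife+ has coverage at least $1-\alpha$ under exchangeability, whereas its guarantee for a general predictor is $1-2\alpha$.

\section{Discussion}\label{disc}

The proof gives each feature of the working model one job. Exchangeability makes each sub-region an upper level set of a leave-one-out predictive density. Symmetry and unimodality make that set an interval bounded by $y_i$ and its reflection. Linear updating of the center puts $\pmean$ in all $n$ intervals.

The first of these steps does not involve normality. Equation \ref{swap} holds for any exchangeable working model with positive, finite marginal densities, and gives
\[
N(x)=\#\{i\leq n:p(y_i\mid\ybf_{-i})\leq p(x\mid\ybf_{-i})\}.
\]
This is the count used by the $n$-fold cross-conformal predictor of \citet{Vovk2015}. The exact FAB region for any such model is thus determined by $n$ predictive densities, none of which is fitted to the candidate. Whether it is an interval has to be checked for the model at hand.

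\begin{thebibliography}{99}

\bibitem[Ashouritaklimi et~al.(2026)]{Ashouritaklimi2026}
Ashouritaklimi K, Cortinovis S, Caron F (2026) Robust Bayes-assisted conformal prediction. arXiv:2607.04236

\bibitem[Barber et~al.(2021)]{Barber2021}
Barber RF, Cand\`es EJ, Ramdas A, Tibshirani RJ (2021) Predictive inference with the jackknife+. Annals of Statistics 49(1):486--507

\bibitem[Bersson and Hoff(2022)]{Bersson2022}
Bersson E, Hoff PD (2022) Optimal conformal prediction for small areas. arXiv:2204.08122

\bibitem[Deliu and Liseo(2025)]{Deliu2025}
Deliu N, Liseo B (2025) The interplay between Bayesian inference and conformal prediction. arXiv:2510.26930

\bibitem[Feng(2026)]{Feng2026}
Feng Y (2026) Common-center geometry and certified radial reconstruction for energy-form full conformal regions. arXiv:2608.24964

\bibitem[Fong and Holmes(2021)]{Fong2021}
Fong E, Holmes C (2021) Conformal Bayesian computation. arXiv:2106.06137

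\bibitem[Hoff(2021)]{Hoff2021}
Hoff P (2021) Bayes-optimal prediction with frequentist coverage control. arXiv:2105.14045

\bibitem[Vovk(2015)]{Vovk2015}
Vovk V (2015) Cross-conformal predictors. Annals of Mathematics and Artificial Intelligence 74:9--28

\bibitem[Vovk et~al.(2005)]{Vovk2005}
Vovk V, Gammerman A, Shafer G (2005) Algorithmic Learning in a Random World. Springer, New York

\bibitem[Watson et~al.(2026)]{Watson2026}
Watson LM, Baptista R, Craiu RV, Speagle J (2026) Conformal predictive recognition for goodness of fit. arXiv:2612.04605

\end{thebibliography}

\appendix

\section{Proofs of the Main Results}\label{proofs}

\begin{proof}[Proof of Lemma \ref{shape}]
Given $\zbf$ and $\sigma^2$, the density of $\theta$ is proportional to
\[
\exp\Big\{-\frac{(\theta-\mu)^2/\tau^2+\sum_j(z_j-\theta)^2}{2\sigma^2}\Big\}
\;\propto\;
\exp\Big\{-\frac{(1/\tau^2+m)(\theta-\pmean(\zbf))^2}{2\sigma^2}\Big\}.
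\]
A new observation is $\theta$ plus independent centered normal noise, so it is conditionally normal with mean $\pmean(\zbf)$, whatever the value of $\sigma^2$. Hence $p(x\mid\zbf)$ is an average, over the distribution of $\sigma^2$ given $\zbf$, of strictly decreasing functions of $|x-\pmean(\zbf)|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{subregion}]
All factors in Equation \ref{swap} are positive. By that equation, and then Lemma \ref{shape} with $\zbf=\ybf_{-i}$,
\[
c_i(x)\leq c_{n+1}(x)
\iff p(y_i\mid\ybf_{-i})\leq p(x\mid\ybf_{-i})
\iff |x-\pmean_{-i}|\leq|y_i-\pmean_{-i}|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{maintheorem}]
If $k=0$, Equation \ref{region} gives $\reals$, so let $1\leq k\leq n$. Put $\lambda=1/\tau^2+n>1$. Equations \ref{mean} and \ref{gdef} give
\[
\lambda\pmean=(\lambda-1)\pmean_{-i}+y_i,
\qquad
g(y_i)=\frac{2\lambda\pmean-(\lambda+1)y_i}{\lambda-1}=2\pmean_{-i}-y_i.
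\]
By Lemma \ref{subregion} and the second identity, $S_i$ is the closed interval with endpoints $y_i$ and $g(y_i)$. By the first, $\pmean$ is a weighted average of the points $\pmean_{-i}$ and $y_i$ of $S_i$, so $\pmean\in S_i$.

All $n$ left endpoints are therefore at most $\pmean$, and all $n$ right endpoints are at least $\pmean$. Counted with multiplicity, the former are $v_{(1)},\ldots,v_{(n)}$ and the latter are $v_{(n+1)},\ldots,v_{(2n)}$. For $x\leq\pmean$, $N(x)$ is the number of left endpoints that are at most $x$, so $N(x)\geq k$ if and only if $x\geq v_{(k)}$. For $x\geq\pmean$, $N(x)$ is the number of right endpoints that are at least $x$, so $N(x)\geq k$ if and only if $x\leq v_{(2n-k+1)}$. As $v_{(k)}\leq\pmean\leq v_{(2n-k+1)}$, the theorem follows from Equation \ref{region}.
\end{proof}

\section{Proofs of the Corollaries}\label{corproofs}

\begin{proof}[Proof of Corollary \ref{anyprior}]
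The gamma prior was used only to ensure that $p(\zbf)\leq E[\sigma^{-m}]$ is finite for $\zbf$ of length $m\leq n+1$. The moment condition also ensures this.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ecm}]
Let $t=\pmean(\ybf,x)$, $u=x-\pmean_{-i}$, $w=y_i-\pmean_{-i}$ and $\lambda=1/\tau^2+n$. Equation \ref{mean} gives $t=\pmean_{-i}+(u+w)/(\lambda+1)$, so
\[
(x-t)^2-(y_i-t)^2=(u-w)\Big(u+w-\frac{2(u+w)}{\lambda+1}\Big)=\frac{\lambda-1}{\lambda+1}\,(u^2-w^2).
\]
By Lemma \ref{shape} with $\zbf=(\ybf,x)$, the left side is nonpositive exactly when $d_i(x)\leq d_{n+1}(x)$. By Lemma \ref{subregion}, the right side is nonpositive exactly when $x\in S_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{jack}]
For $k=0$ both regions are $\reals$. Otherwise, Lemma \ref{subregion} gives $S_i=[\pmean_{-i}-R_i,\pmean_{-i}+R_i]$. By the proof of Theorem \ref{maintheorem}, $v_{(k)}$ is the $k$th smallest left endpoint and $v_{(2n-k+1)}$ is the $(n+1-k)$th smallest right endpoint. Finally, $n+1-k=\lceil(1-\alpha)(n+1)\rceil$.
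\end{proof}

\end{document}
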